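\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,booktabs,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\textsf{\upshape OPT}}
\newcommand{\BDES}{\textsc{B-DES}}
\newcommand{\Rew}{\mathrm{Rew}}
\newcommand{\pay}{\mathrm{pay}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\hO}{\widehat{O}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\NSPACE}{\mathsf{NSPACE}}
\newcommand{\xhdr}[1]{\vspace{1mm}\noindent{\bf #1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Users Forget But Your Bandits Cannot:\\ Planning and Memory Lower Bounds for Evolving States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

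\begin{abstract}
In \emph{Bandits with Deterministically Evolving States} ($\BDES$), a model of Khosravi, Paes Leme, Podimata and Tsorvantzis, rewards are multiplied by a scalar state that forgets past plays at rate $\lambda$. For $\lambda\in\{0,1\}$, a cycle of at most two arms is optimal, and $\poly(K,\log T)$ bits of memory suffice for square-root regret with $K$ arms and horizon $T$. We show that for every fixed rational $\lambda\in(0,1)$, optimal schedules can instead simulate arbitrary space-bounded computations. As a result, optimal cycles can have length $2^{\Omega(K)}$, and estimating the benchmark within $T^{1-\delta}$ is PSPACE-hard when $T$ is given in binary. Moreover, no polynomial-time learner with $\poly(K)\,T^{o(1)}$ memory has regret $\poly(K)\,T^{1-\delta}$, unless nondeterministic linear space can be simulated in randomized time $2^{O(n)}$ and space $2^{o(n)}$. For short horizons, we prove that exact planning is NP-hard. We also reduce the dependence of the known approximation scheme on the accuracy from $1/\eps$ to $1/\sqrt{\eps}$, and show that this exponent is optimal under the Strong Exponential Time Hypothesis.
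\end{abstract}

\section{Introduction}

A platform that shows ads or recommends content changes its users as it serves them. \citet{hohnhold} measured this effect in search advertising: poor ads gradually make users less willing to click, and good ads win them back. \citet{khosravi} turned the observation into a bandit model. Arm $i$ has an in-the-vacuum reward $r_i$ and an end state $b_i$. Playing it in state $q$ yields a click with probability $r_iq$ and moves the state to $(1-\lambda)q+\lambda b_i$. The learner competes with the best \emph{sequence} of arms.

Their algorithms are of two kinds. At the ends of the range of $\lambda$, the benchmark is simple. It is a single arm for $\lambda=0$ and a cycle of at most two arms for $\lambda=1$, so the learner only keeps a few counters for each arm or pair of arms. For rates in between, they estimate the parameters and run a knapsack-style dynamic program, whose table has size polynomial in the horizon.

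One may suspect that this table is an artifact. The arms never change, the state is a single number, and the effect of each play fades geometrically. It is natural to look for a short cycle or an index rule that works for intermediate rates, at least when $\lambda$ is close to $1$. In this paper, we study how far such simplifications can go.

\subsection{Our Contributions}

Our results hold for \emph{every} fixed rational $\lambda\in(0,1)$ and are summarized in Table~\ref{tab:summary}.

We begin with a simulation theorem (Section~\ref{sec:sim}). We build a fixed set of arms whose good schedules execute a given looping program on one register. The register is the deviation of the user's state from a periodic orbit. All arms are available in every round, so the order of execution is enforced by the rewards alone.

In Section~\ref{sec:long}, we store the tape of a Turing machine in the digits of this register. The main obstacle is that the register decays, so its digits must be read and rewritten forever. Rewriting them earns a reward that depends on the stored number, which tempts the planner to corrupt the tape. We rewrite the number four times, at scales for which these rewards cancel exactly. This has three consequences.
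\begin{itemize}
\item With $O(k)$ arms, every schedule of period less than $2^k$ can have regret $T/2^{O(k)}$ (Theorem~\ref{thm:cycles}). This result is unconditional.
\item Estimating the benchmark within $T^{1-\delta}$ is PSPACE-hard for binary $T$ (Theorem~\ref{thm:pspace}).
\item Under a time--space hypothesis, a polynomial-time learner with regret $\poly(K)\,T^{1-\delta}$ cannot run in $\poly(K)\,T^{o(1)}$ memory, even if it is told the parameters (Theorem~\ref{thm:memory}).
\end{itemize}

In Section~\ref{sec:short}, we turn to short horizons. The approximation scheme of \citet[Lemma 3.4]{khosravi} takes time $O(KT^2/\eps)$. We give one that takes $\widetilde O(KT^{3/2}/\sqrt\eps)$ arithmetic operations. Under the Strong Exponential Time Hypothesis (SETH), the exponent $1/2$ cannot be lowered, whatever the dependence on $T$.

\begin{table}[t]
\centering\small
\begin{tabular}{l|c|c|c}
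\toprule
 & $\lambda\in\{0,1\}$ & $\lambda\in(0,1)$, from \cite{khosravi} & $\lambda\in(0,1)$, this paper\\
\midrule
Cycle length & at most $2$ & -- & $2^{\Omega(K)}$ (Thm~\ref{thm:cycles})\\
Benchmark, binary $T$ & polynomial time & -- & PSPACE-hard (Thm~\ref{thm:pspace})\\
Learner's memory & $\poly(\log T)$ & $\poly(T)$ & not $T^{o(1)}$ (Thm~\ref{thm:memory})$^\dagger$\\
Time for accuracy $\eps$ & independent of $\eps$ & $\eps^{-1}$ & $\eps^{-1/2}$, optimal$^\ddagger$ (Thm~\ref{thm:short})\\
\bottomrule
\end{tabular}
\caption{Worst-case bounds. The third row omits factors $\poly(K)$, and the last row shows only the power of $\eps$. $^\dagger$Under Hypothesis (H) of Section~\ref{sec:long}. $^\ddagger$Under SETH.}
\label{tab:summary}
\end{table}

\subsection{Related Work}

Our starting point is the work of \citet{khosravi}. For a fixed intermediate rate they give a regret bound of $\widetilde O(K^{1/3}T^{2/3})$. For $\lambda=1$ they prove the two-cycle structure and regret $\widetilde O(K\sqrt T)$ (their Lemma 5.2 and Theorem 5.1). They compare the offline problem to knapsack but prove no hardness for it, and we know of no later hardness result for this model.

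Bandits with a latent \emph{vector} state and bilinear rewards are studied by \citet{choi}, who relate planning to indefinite quadratic optimization over a hypercube. \citet{hwang} obtain regret $\widetilde O(\sqrt T)$ in that setting, using blocks of about $\sqrt T$ actions and an exact optimization oracle. For ordinary stochastic bandits, a constant number of memory words suffices for near-optimal regret~\cite{liau}.

Classical hardness results for planning use states with many components or many values. This is the case for restless bandits~\cite{pt99}, blocking bandits~\cite{basu}, unobservable Markov decision processes~\cite{pt87} and switched linear systems~\cite{wuhe}. Planning in $\BDES$ is an unobservable Markov decision process with just \emph{two} states: arm $i$ pays $r_i$ times a hidden bit, and then with probability $\lambda$ redraws the bit with mean $b_i$. Our planning lower bounds therefore apply to that class too.

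We borrow several ideas. Our clock rests on the fact that particles on a line with convex repulsion space themselves evenly~\cite{hubbard}. The payoff of one pass of our programs is a multiple-choice version of the half-products of \citet{badics}, which are NP-hard to optimize. Our rule systems are a variant of propositional planning~\cite{bylander}. Packing a configuration into one number is familiar from bounded one-counter automata~\cite{fearnley}, which, unlike $\BDES$, have control states, guards and a counter that does not decay. Our approximation scheme combines dynamic programming over convex hulls, as in~\cite{wuhe}, with the classical approximation of a convex function by few tangents~\cite{rote}.

\section{Model \& Preliminaries}\label{sec:model}

Fix a rational $\lambda\in(0,1)$ and let $\gamma=1-\lambda$. Constants, including those in $O(\cdot)$, may depend on $\lambda$. An instance consists of $K$ arms $(r_i,b_i)\in[0,1]^2$. The initial state is $q_1=1$. In round $t$, the learner plays an arm $I_t$ and observes a Bernoulli reward with mean $r_{I_t}q_t$, and the state becomes $q_{t+1}=\gamma q_t+\lambda b_{I_t}$.

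A \emph{word} $w$ is a finite sequence of arms. Writing $(r_t,b_t)$ for its $t$-th letter, its expected reward is
\begin{equation}\label{eq:rew}
\Rew(w)=\sum_t r_tq_t=\sum_t\gamma^{t-1}r_t+\sum_{s<t}\lambda\gamma^{t-s-1}b_sr_t .
\end{equation}
The benchmark $\OPT(T)$ is the largest reward of a word of length $T$. The regret of a learner is the expectation of $\OPT(T)-\Rew(I_1\cdots I_T)$. An \emph{edit} of a word inserts, deletes or substitutes one letter.

\xhdr{Prices.} Let $p_t=\sum_{s>t}\lambda\gamma^{s-t-1}r_s$. By~\eqref{eq:rew}, adding $(\rho,\beta)$ to the $t$-th letter changes the reward by exactly $q_t\rho+p_t\beta$. We call $(q_t,p_t)$ the \emph{prices} of round $t$.

\xhdr{Programs.} An \emph{instruction} is a triple $(X,Y,A)$ of rationals of any sign. Executed on a register with value $x$, it pays $Yx+A$ and then changes the register to $x+X$. Executing $(X,Y,A)$ and then $(X',Y',A')$ is the same as executing
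\begin{equation}\label{eq:compose}
(X+X',\;Y+Y',\;A+A'+XY').
\end{equation}
A \emph{program} with $h$ stages is a list of nonempty finite menus $\calM_1,\dots,\calM_h$ of instructions. Throughout,
\[
L=3h+1\qquad\text{and}\qquad\Gamma=\gamma^L .
\]
A \emph{pass} executes one instruction from each menu, in order, and then multiplies the register by $\Gamma$. A \emph{run} $\pi$ is a finite sequence of passes starting from $x=0$, and $\pay(\pi)$ is its total payoff. We assume that $h$ exceeds a suitable constant, adding stages with menu $\{(0,0,0)\}$ if necessary.

\section{Simulating Programs with Arms}\label{sec:sim}

The goal of this section is to embed any program in a $\BDES$ instance. Part (a) of the following theorem serves long horizons, and part (b) serves short ones.

\begin{theorem}\label{thm:sim}
Consider a program with $h$ stages and at most $M$ instructions per menu, all with $|X|,|Y|\le B$ and $|A|\le B^2$ for an integer $B\ge1$. Let $\theta=2^{-3cL}M^{-6}B^{-1}$, where $c$ is a large integer constant. Each of the following can be computed in polynomial time, with $K=1+3\sum_i|\calM_i|$ rational arms.
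\begin{enumerate}
\item[(a)] An instance, a number $\bar g$, and an injective encoding of passes as words of length $L$, extended to runs by concatenation, such that every run $\pi$ satisfies
\begin{equation}\label{eq:complete}
\Rew(\enc(\pi))=\bar g\,|\enc(\pi)|+\theta^2\pay(\pi)+O(1).
\end{equation}
Moreover, every word $w$ can be turned into some $\enc(\pi)$ by a number $D$ of edits such that
\begin{equation}\label{eq:sound}
\Rew(w)\le\bar g\,|w|+\theta^2\pay(\pi)-\theta D+O(1).
\end{equation}
\item[(b)] An instance and a number $\bar R$ such that $\OPT(L)=\bar R+\theta^2\max_\pi\pay(\pi)$, where $\pi$ ranges over the runs with one pass.
\end{enumerate}
\end{theorem}

We first force the planner to visit $L$ groups of arms in order. We then make three consecutive groups act as one menu.

\subsection{A Clock}

Given centers $\bar a_t=(\bar r_t,\bar b_t)$ for $t\in[L]$ and a radius $\eta$, consider any instance whose arms are partitioned into nonempty groups $\calA_1,\dots,\calA_L$, with $\calA_t$ within $\ell_\infty$-distance $\eta$ of $\bar a_t$. Call a word \emph{punctual} if it belongs to $(\calA_1\calA_2\cdots\calA_L)^m$ for some $m$.

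\begin{lemma}\label{lem:clock}
For each of the two properties below, one can compute in time $\poly(L)$ a radius $\eta\ge2^{-O(L)}$ and centers in $[1/4,1-\eta]^2$, with $\eta\le 1/4$, such that every instance as above has that property.
\begin{enumerate}
\item[(a)] Let $\bar g$ be the long-run average reward of repeating $\bar a_1\cdots\bar a_L$. Every word $w$ can be turned into a punctual word $w'$ by a number $D$ of edits such that
\[
\Rew(w)-\bar g|w|\le\Rew(w')-\bar g|w'|-\eta D+O(1).
\]
\item[(b)] Every optimal word of length $L$ is punctual.
\end{enumerate}
\end{lemma}

For (a), we take a neutral arm and a click-bait arm, tuned so that the click-bait is worth playing exactly once every $L$ rounds. The ratio $p_t/q_t$ then identifies the position within the period. We replace the neutral arm by points on a tiny concave arc, so that each ratio prefers its own point. The proof is in Appendix~\ref{app:clock}.

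\subsection{Three Arms per Instruction}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
We treat both parts together, using the corresponding centers from Lemma~\ref{lem:clock}. In this proof, $\hO(\cdot)$ hides factors $2^{O(L)}$. No hidden constant depends on $c$.

\xhdr{Arms as instructions.} In case (a), let $(\bar q_t,\bar p_t)$ be the $L$-periodic prices of the two-sided infinite repetition of $\bar a_1\cdots\bar a_L$. In case (b), let them be the prices of the word $\bar a_1\cdots\bar a_L$, and let $\bar R$ be its reward. For a punctual word $w$ whose $t$-th letter differs from its center by $(\rho_t,\beta_t)$, define
\begin{equation}\label{eq:Pi}
\Pi(w)=\sum_t(\bar q_t\rho_t+\bar p_t\beta_t)+\sum_{s<t}\lambda\gamma^{t-s-1}\beta_s\rho_t .
\end{equation}
Expanding~\eqref{eq:rew} around the centers gives
\begin{equation}\label{eq:expand}
\Rew(w)=\bar g|w|+\Pi(w)+O(1)\ \text{ in case (a)},\qquad \Rew(w)=\bar R+\Pi(w)\ \text{ in case (b)},
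\end{equation}
where $|w|=L$ in case (b). In case (a) we used that the prices of a finite repetition differ from the periodic ones by at most $\gamma^{t-1}$ and $\gamma^{|w|-t}$.

Put $Q_t=\gamma^{-t}\bar q_t$ and $P_t=\gamma^{t+1}\bar p_t/\lambda$. For $t\in[L]$, identify the arm $\bar a_t+(\rho,\beta)$ with the instruction
\[
(\xi,\;y,\;P_t\xi+Q_ty),\qquad\text{where }\xi=\lambda\gamma^{-t-1}\beta,\quad y=\gamma^t\rho .
\]
Then $\Pi(w)$ is exactly the payoff of executing the letters of $w$ from $x=0$, with the register multiplied by $\Gamma$ after every $L$ letters. A single arm thus offers two of the three degrees of freedom of an instruction.

The recursions $\bar q_{t+1}=\gamma\bar q_t+\lambda\bar b_t$ and $\bar p_t=\gamma\bar p_{t+1}+\lambda\bar r_{t+1}$ give
\[
Q_{t+1}-Q_t=\lambda\gamma^{-t-1}\bar b_t,\qquad P_t-P_{t+1}=\gamma^{t+1}\bar r_{t+1}.
\]
Let $\kappa_t=P_t/Q_t\ge0$ and $\omega_t=\kappa_t-\kappa_{t+1}$. For $1\le t<L$, the numbers $P_t$, $Q_t$, $Q_{t+1}-Q_t$ and $\omega_t$ all lie between $2^{-O(L)}$ and $2^{O(L)}$. In case (a), we also have $\Gamma^2\kappa_1=\kappa_{L+1}\le\kappa_L$.

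\xhdr{An identity for three rounds.} Let $\calA_L=\{\bar a_L\}$, and assign positions $3i-2,3i-1,3i$ to stage $i$. Fix a stage and, to lighten notation, call its positions $1,2,3$. Let $x_t$ be the register before position $t$, so that $x_{t+1}=x_t+\xi_t$, and write $y_t=-\kappa_t\xi_t+e_t$. Position $t$ pays
\[
-\kappa_t\xi_tx_t+e_t(Q_t+x_t)=\tfrac{\kappa_t}2x_t^2-\tfrac{\kappa_{t+1}}2x_{t+1}^2-\tfrac{\omega_t}2x_{t+1}^2+\tfrac{\kappa_t}2\xi_t^2+e_t(Q_t+x_t).
\]
Define
\[
\mu=\frac{\omega_1x_2+\omega_2x_3}{\omega_1+\omega_2},\qquad (d_1,d_2,d_3)=\Big(\kappa_1,\ \kappa_2-\frac{\omega_1\omega_2}{\omega_1+\omega_2},\ \kappa_3\Big).
\]
Since $\omega_1x_2^2+\omega_2x_3^2=(\omega_1+\omega_2)\mu^2+\frac{\omega_1\omega_2}{\omega_1+\omega_2}\xi_2^2$, the whole stage pays
\begin{equation}\label{eq:stage}
\Big[\tfrac{\kappa_1}2x_1^2-\tfrac{\kappa_4}2x_4^2\Big]-\tfrac{\omega_1+\omega_2}2\mu^2-\tfrac{\omega_3}2x_4^2+\sum_{t=1}^3\Big(\tfrac{d_t}2\xi_t^2+e_t(Q_t+x_t)\Big).
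\end{equation}

\xhdr{The arms.} Let $\zeta=2^{-cL}M^{-2}$, so that $\theta=\zeta^3/B$. Give the $j$-th instruction of the menu the \emph{label} $z=j\zeta/M$. We build three arms with this label, one for each position. Let $v=(\omega_2,-\omega_1-\omega_2,\omega_1)$, and note that $\sum_tv_t=\sum_t\kappa_tv_t=0$. Start from
\[
e_t=-\frac{d_tv_t^2z^2}{2Q_t},\qquad \sigma=\frac{e_1+e_2+e_3}{\omega_1+\omega_2},\qquad(\xi_1,\xi_2,\xi_3)=zv+(\sigma,0,-\sigma).
\]
Then $\sum_t\xi_t=\sum_ty_t=0$, so the three arms compose to an instruction $(0,0,A_0)$. When $x_1=0$, we have $x_4=0$ and $\mu=\sigma=\hO(\zeta^2)$. Hence~\eqref{eq:stage} gives $A_0=\hO(\zeta^3)$.

Next, take any target $(X',Y',A')$ with entries at most $\zeta^3$ in absolute value. Add $X'$ to $\xi_3$, add $Y'-\tau$ to $y_1$, and add $\tau$ to $y_3$. By~\eqref{eq:compose}, the composition becomes
\[
\big(X',\ Y',\ A_0+P_3X'+Q_1Y'+\tau(Q_3-Q_1+\xi_1+\xi_2)\big).
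\]
For large $c$, the coefficient of $\tau$ is at least $(Q_3-Q_1)/2$. So a rational $\tau=\hO(\zeta^3)$ hits the target exactly.

The three arms of an instruction $(X,Y,A)$ are those obtained for the target $(\theta X,\theta Y,\theta^2A)$. They are within $\hO(\zeta)\le\eta$ of their centers. We encode a pass by the arms of its instructions, followed by $\bar a_L$. This scales the register by $\theta$ and the payoffs by $\theta^2$, so
\begin{equation}\label{eq:enc}
\Pi(\enc(\pi))=\theta^2\pay(\pi).
\end{equation}

\xhdr{Mixing labels does not pay.} Let $w$ be punctual, and suppose that $m$ of its stages are \emph{mixed}, meaning that their three labels are not all equal. Let $\phi$ replace each arm by the one built for the same position and label but for the target $(0,0,0)$. This moves each arm by $\hO(\zeta^3)$. The resulting arms satisfy
\[
\xi_t=zv_t+\hO(\zeta^2),\qquad e_t=\hO(\zeta^2),\qquad \tfrac{d_t}2\xi_t^2+e_tQ_t=\hO(\zeta^3).
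\]
We first bound $\Pi(\phi(w))$. Each unmixed stage of $\phi(w)$ composes to $(0,0,0)$, so we may replace it by three instructions $(0,0,0)$. The register is always $\hO(\zeta)$, since it shrinks by $\Gamma$ after each pass. The last sum in~\eqref{eq:stage} is therefore $0$ in unmixed stages and $\hO(\zeta^3)$ in mixed ones. The square brackets telescope to a total of at most $0$, because the register starts at $0$, $\kappa_L\ge0$, and $\Gamma^2\kappa_1\le\kappa_L$ between passes. Thus
\[
\Pi(\phi(w))\le-2^{-O(L)}\sum_{\text{stages}}(\mu^2+x_4^2)+\hO(\zeta^3)\,m .
\]
In a mixed stage with labels $z_1,z_2,z_3$, we have
\[
\mu-x_1=\omega_2(z_1-z_2)+\hO(\zeta^2),\qquad x_4-\mu=\omega_1(z_3-z_2)+\hO(\zeta^2).
\]
Distinct labels differ by at least $\zeta/M$, so $x_1^2+\mu^2+x_4^2\ge2^{-O(L)}\zeta^2/M^2$ for large $c$. Also, $|x_1|$ is at most the value of $|x_4|$ in the preceding stage, or is $0$ if there is none. It follows that
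\[
\Pi(\phi(w))\le-\big(2^{-O(L)}\zeta^2/M^2-\hO(\zeta^3)\big)\,m .
\]
Now repair the mixed stages with $D\le2m$ substitutions, obtaining a word $w'=\enc(\pi)$. Then $\Pi(\phi(w'))=0$. The terms of~\eqref{eq:Pi} that involve a given position have total weight at most $4$, so each substitution changes $\Pi-\Pi\circ\phi$ by $\hO(\zeta^3)$. Since $\zeta^2/M^2=2^{cL}\zeta^3$, for large $c$ we obtain
\begin{equation}\label{eq:repair}
\Pi(w)\le\Pi(w')-2\zeta^3m\le\theta^2\pay(\pi)-\theta D .
\end{equation}
Both parts now follow from Lemma~\ref{lem:clock}, \eqref{eq:expand}, \eqref{eq:enc} and~\eqref{eq:repair}, using $\theta\le\eta$.
\end{proof}

\section{\emph{Long} Horizons: Cycles, Planning and Memory}\label{sec:long}

This section contains our three lower bounds for long horizons. Fix any $\delta\in(0,1)$.

\begin{theorem}\label{thm:cycles}
For every $k$, there are an instance with $O(k)$ arms and a number $\Lambda=2^{O(k)}$ such that, for all $T$, every word of length $T$ and period less than $2^k$ has regret at least $T/\Lambda-2\Lambda$.
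\end{theorem}

\begin{theorem}\label{thm:pspace}
Given rational arms and $T$ in binary, it is PSPACE-hard to compute $\OPT(T)$ within additive error $T^{1-\delta}$. Additive error $1$ is achievable in polynomial space.
\end{theorem}

\begin{theorem}\label{thm:memory}
Let $c$ be a constant and $S\ge1$ a nondecreasing function. Suppose that a randomized learner, given $K$ and $T$, runs in total time $O((KT)^c)$, uses $O(K^cS(T))$ bits of working memory, and has regret $O(K^cT^{1-\delta})$ on every instance. Then every language in $\NSPACE(n)$ has a one-sided-error algorithm that runs in time $2^{O(n)}$ and space $\poly(n)\,S(2^{O(n)})$.
\end{theorem}

\xhdr{Interpreting the memory bound.} Consider the following hypothesis.
\begin{quote}
(H) Some language in $\NSPACE(n)$ has no one-sided-error algorithm that runs simultaneously in time $2^{O(n)}$ and space $2^{o(n)}$.
\end{quote}
Under (H), Theorem~\ref{thm:memory} rules out $S(T)=T^{o(1)}$. The weaker hypothesis with $\poly(n)$ in place of $2^{o(n)}$ rules out $S(T)=\poly(\log T)$, which covers counter-based methods such as UCB and elimination over pairs of arms.

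Hypothesis (H) is unproved. It says that directed reachability on $N$ vertices cannot be solved in polynomial time and space $N^{o(1)}$, even on the configuration graphs of linear-space machines. For general graphs, the best polynomial-time space bound we know of is $N/2^{\Theta(\sqrt{\log N})}$~\cite{bbrs}, which is essentially optimal in a restricted model~\cite{epa}; see~\cite{chmel} for a recent account.

\subsection{Storing a Configuration in a Decaying State}

A \emph{rule system} consists of variables with disjoint nonempty finite domains, and a nonempty set of rules. Its \emph{size} $s$ is the total number of values in all domains. A rule names one or more variables and gives, for each of them, an old value and a \emph{different} new value. It applies to a configuration that has all the old values, and replaces them by the new ones. This defines a directed graph on the configurations.

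\begin{lemma}\label{lem:rules}
Given a rule system of size $s$ with $\ell$ rules, one can compute in polynomial time an instance with $O(s+\ell)$ arms and numbers $\bar g$ and $\Lambda=2^{O(s)}$ such that the following hold for all $T$.
\begin{enumerate}
\item[(i)] If the graph has a cycle, then $\OPT(T)\ge\bar gT-\Lambda$.
\item[(ii)] If a word $w$ of length $T$ has $\Rew(w)>\bar gT-T/\Lambda+\Lambda$, then the graph has a cycle. If $w$ also has period $N$, then the graph has a cycle of length at most $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Number the values $0,\dots,s-1$. The \emph{code} of a configuration is the sum of $3^j$ over its values $j$. The code of a rule is the sum of $3^{\text{new}}-3^{\text{old}}$ over its variables. All codes are at most $3^s$ in absolute value. For configurations with codes $C,C'$ and a rule with code $u$,
\begin{equation}\label{eq:codes}
C+u=C'\quad\Longleftrightarrow\quad\text{the rule leads from the first configuration to the second.}
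\end{equation}
Indeed, $C+u-C'=\sum_jf_j3^j$ with integer coefficients $|f_j|\le2$. Such a sum vanishes only if all $f_j$ do, since the lowest nonzero coefficient would have to be divisible by $3$.

\xhdr{The program.} With $k$ variables, the program has $4k+1$ stages before padding, so $L=O(s)$. Set
\begin{gather*}
H=\frac{8\cdot3^s}{\Gamma},\qquad\chi=\frac{1-\Gamma^2}{3+\Gamma},\\
(a_0,\dots,a_4)=(1,\,H,\,-1,\,H,\,1/\Gamma),\qquad(c_0,\dots,c_4)=(1,\,1-\chi,\,1-2\chi,\,1-3\chi,\,\Gamma^2).
\end{gather*}
Note that $c_3-c_4=\Gamma\chi$. The first menu contains $(u,-u,-u^2/2)$ for every rule code $u$. This instruction pays $\frac12x^2-\frac12(x+u)^2$.

Four \emph{sweeps} follow, each with one stage per variable. For sweep $i$, let $X_i=a_i-a_{i-1}$ and $Y_i=c_{i-1}a_{i-1}-c_ia_i$. The menu of a variable contains $(X_i3^j,\,Y_i3^j,\,X_iY_i9^j/2)$ for each of its values $j$. A sweep thus selects a configuration. If its code is $C_i$, then by~\eqref{eq:compose} the sweep executes $(X_iC_i,\,Y_iC_i,\,X_iY_iC_i^2/2)$. Its intended effect is to change the register from $a_{i-1}C_i$ to $a_iC_i$.

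We apply Theorem~\ref{thm:sim}(a) with $M\le3^s\le B=2^{O(s)}$, so that $2^{-O(s)}\le\theta\le3^{-s}$.

\xhdr{The payoff of a run.} Let $x$ and $x'$ be the register before and after sweep $i$. Define its \emph{error} as
\[
\Delta_i=x-a_{i-1}C_i=x'-a_iC_i .
\]
Expanding the squares shows that the sweep pays
\[
Y_iC_ix+\tfrac12X_iY_iC_i^2=\tfrac{c_{i-1}}2x^2-\tfrac{c_i}2x'^2+\tfrac{c_{i-1}-c_i}2\big(a_{i-1}a_iC_i^2-\Delta_i^2\big).
\]
Because $c_4=\Gamma^2$ and $c_0=1$, the squares of the register telescope across passes. If $x_{\rm end}$ is the final register, then
\begin{equation}\label{eq:pay}
\pay(\pi)=-\frac{x_{\rm end}^2}2+\frac\chi2\sum_{\text{passes}}\Big(H(C_1^2-C_2^2)+H(C_4^2-C_3^2)-\Delta_1^2-\Delta_2^2-\Delta_3^2-\Gamma\Delta_4^2\Big).
\end{equation}
Within a pass, $\Delta_{i+1}-\Delta_i=a_i(C_i-C_{i+1})$. For $i\in\{1,3\}$ we have $a_i=H$, and since codes are integers,
\[
H|C_i^2-C_{i+1}^2|\le2\cdot3^sH(C_i-C_{i+1})^2=\frac{2\cdot3^s}H(\Delta_{i+1}-\Delta_i)^2\le\frac\Gamma2(\Delta_i^2+\Delta_{i+1}^2).
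\]
Call a pass \emph{clean} if all four of its errors are less than $1/2$ in absolute value. If $D'$ passes are not clean, we get
\begin{equation}\label{eq:dirty}
\pay(\pi)\le-\frac{\chi\Gamma}4\sum_{\text{passes}}\ \sum_{i=1}^4\Delta_i^2\le-\frac{\chi\Gamma}{16}D' .
\end{equation}
In a clean pass, the four codes equal a common value $C$, since $|a_i|\ge1$. The pass leaves the register at $C+\Gamma\Delta_4$. If the next pass is clean too, with rule $u$ and code $C'$, then its first error is $C+\Gamma\Delta_4+u-C'$. This forces $C+u=C'$. By~\eqref{eq:codes}, consecutive clean passes therefore trace a walk in the graph.

\xhdr{Proof of (i).} Follow a cycle, one edge per pass, using the code of the new configuration in all four sweeps. The four errors of a pass are then equal. They are at most $3^s$ in absolute value in the first pass, and are multiplied by $\Gamma$ in each later one. By~\eqref{eq:pay}, $\pay(\pi)\ge-O(9^s)$. Using $\lfloor T/L\rfloor$ passes in~\eqref{eq:complete} gives $\OPT(T)\ge\bar gT-L-O(1)$.

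\xhdr{Proof of (ii).} Take $\pi$ and $D$ from~\eqref{eq:sound}, and let $V\le2^s$ be the number of configurations. At least $T-D$ letters of $w$ survive the edits. They form at most $D+1$ stretches that are contiguous in both $w$ and $\enc(\pi)$. Removing the $D'$ passes that are not clean leaves at most $D+D'+1$ stretches, of total length at least $T-D-LD'$.

Suppose that all these stretches are shorter than $(V+2)L$. Then $T\le(D+D'+1)(V+3)L$. By~\eqref{eq:sound} and~\eqref{eq:dirty},
\[
\Rew(w)\le\bar gT-2^{-O(s)}(D+D')+O(1)\le\bar gT-T/\Lambda+\Lambda ,
\]
where $\Lambda=2^{c's}$ for a large constant $c'$. This contradicts the assumption.

So some stretch contains $V+1$ consecutive clean passes. Their walk repeats a configuration, which gives a cycle of length at most $V$. If $w$ has period $N\le V$, then the first and the $(N+1)$-st of these passes consist of the same arms, since they are $NL$ letters apart in $w$. This gives a closed walk of length $N$, and hence a cycle of length at most $N$.
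\end{proof}

\subsection{Deriving the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:cycles}]
Use a binary counter with $k$ bits. Rule $i\in[k]$ changes bits $1,\dots,i-1$ from $1$ to $0$ and bit $i$ from $0$ to $1$. One more rule changes all bits from $1$ to $0$. The graph is a single cycle of length $2^k$, and the two parts of Lemma~\ref{lem:rules} give the claim.
\end{proof}

For the other two theorems we encode a machine. The construction is routine, except that meaningless configurations must not create cycles. It is given in Appendix~\ref{app:machine}.

\begin{lemma}\label{lem:machine}
Fix a language in $\NSPACE(n)$. From an input of length $n$, one can compute in polynomial time a rule system of size $O(n)$ with $O(n^2)$ rules, whose graph has a cycle if and only if the input is in the language.
\end{lemma}

Together, the two lemmas map an input to an instance with $K=O(n^2)$ and $\Lambda=2^{O(n)}$ such that
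\begin{equation}\label{eq:gap}
\OPT(T)\ge\bar gT-\Lambda\ \text{ for yes-inputs},\qquad\OPT(T)\le\bar gT-T/\Lambda+\Lambda\ \text{ for no-inputs}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
The class $\NSPACE(n)$ contains the PSPACE-complete language of true quantified Boolean formulas. For a suitable $T=2^{O(n)}$, the gap in~\eqref{eq:gap} exceeds $2T^{1-\delta}$. This proves hardness.

For the upper bound, note that a rounding error of $\eps$ in each state update accumulates to at most $\eps/\lambda$. So the reward of a word can be computed within $1/2$ by reading it once and keeping $O(\log T)$ bits between rounds. Whether some word reaches a given rounded reward is thus decidable in nondeterministic polynomial space, which equals PSPACE~\cite{savitch}. Binary search finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
Let $R=O(K^cT^{1-\delta})$ be the regret bound. Choose $T=2^{O(n)}$ with $4R+2\Lambda+2<T/\Lambda$. Run the learner on the instance in~\eqref{eq:gap}, simulating the environment. Besides the instance and the learner's memory, we store only the round, the current state and the running sum of the click probabilities. With $O(\log T)$ bits of precision, each click probability is correct within $1/(12T)$. Hence the sum is within $1$ of the reward of the word played, and the simulation can be coupled to agree with a true interaction with probability at least $11/12$.

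Accept if the sum exceeds $\bar gT-T/\Lambda+\Lambda+1$. A no-input is never accepted. Now consider a yes-input. The quantity $\OPT(T)-\Rew(I_1\cdots I_T)$ is nonnegative, so by Markov's inequality it is at most $4R$ with probability at least $3/4$ in a true interaction. We therefore accept with probability at least $3/4-1/12=2/3$. The time and space are as claimed.
\end{proof}

The same proof applies if the learner is told the parameters and its time and memory may also grow polynomially with their bit length, which is $\poly(n)$.

\section{\emph{Short} Horizons: The Optimal Approximation Exponent}\label{sec:short}

We now allow running times that are polynomial in $T$. Write $|\mathcal I|$ for the bit length of an instance, and call a word \emph{$\eps$-optimal} if its reward is at least $(1-\eps)\OPT(T)$.

\begin{theorem}\label{thm:short}
\begin{enumerate}
\item[(i)] For $\eps\in(0,1)$, an $\eps$-optimal word can be found with $O\big(KT^{3/2}\eps^{-1/2}\log(2KT/\eps)\big)$ arithmetic operations on numbers of $\poly(T,|\mathcal I|,\log(1/\eps))$ bits.
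\item[(ii)] Computing $\OPT(T)$ is NP-hard, even when $T$ is given in unary.
\item[(iii)] Assume SETH. For every $\delta\in(0,1/2)$ and every function $f$, no algorithm finds an $\eps$-optimal word in time $f(T)\cdot|\mathcal I|^{o(T)}\cdot\eps^{-1/2+\delta}$.
\end{enumerate}
\end{theorem}

Part (iii) covers every polynomial dependence on $|\mathcal I|$. It also covers exact algorithms, so the exponent of the trivial $K^T$ enumeration cannot be made sublinear in $T$. We use the following theorem of \citet{abhs}: \emph{under SETH, for every $\delta>0$ there is a $\delta'>0$ such that Subset Sum with $n$ positive integers and target $W$ cannot be solved in time $O(W^{1-\delta}2^{\delta'n})$.}

\begin{proof}[Proof of (i)]
As in~\cite{khosravi}, keep a list of prefixes, each summarized by its reward $\rho$ and final state $q$, and extend every prefix by every arm in each round. We change only the pruning rule.

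Let $G=(\max_ir_i)\sum_{j=0}^{T-1}\gamma^j$. Repeating the arm with the largest $r_i$ shows that $G\le\OPT(T)$. A prefix followed by a fixed suffix earns $\rho+pq$ plus a constant, where the constant and $p\in[0,G]$ depend only on the suffix. It therefore suffices to approximate the upper envelope of the lines $p\mapsto\rho+pq$ on $[0,G]$.

Let $m=\lceil\sqrt{T/\eps}\,\rceil$. Compute the envelope, whose slope $q\in[0,1]$ is nondecreasing. Cut $[0,G]$ at the multiples of $G/m$ and wherever $\lfloor mq\rfloor$ changes. This gives at most $2m$ intervals. For each of them, keep the first line that is active on it. Within an interval, the slope varies by at most $1/m$, so the envelope drops by at most $G/m^2$.

Over $T$ rounds, we lose at most $TG/m^2\le\eps\OPT(T)$. Each round computes the envelope of at most $2Km$ lines, which takes $O(Km\log(2Km))$ operations. The bound on bit lengths follows from~\eqref{eq:rew}.
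\end{proof}

\begin{proof}[Proof of (ii) and (iii)]
Take a Subset Sum instance with $n$ items, each at most $W$. Split the items into $h$ groups of size at most $\lceil n/h\rceil$. Let menu $i$ contain $(u,-u,-u^2/2)$ for each subset sum $u$ of group $i$, with $W$ subtracted from the sums of the first group. By~\eqref{eq:compose}, one pass pays $-\frac12(\sum_iu_i)^2$.

Apply Theorem~\ref{thm:sim}(b) with $M=2^{\lceil n/h\rceil}$ and $B=nW$, and let $T=3h+1$. Then $\OPT(T)=\bar R$ if the instance has a solution, and $\OPT(T)\le\bar R-\theta^2/2$ otherwise. Taking $h=n$ proves (ii).

For (iii), let $h$ be a large constant and $\eps=\theta^2/(4T)$. Since $\OPT(T)\le T$, the reward of an $\eps$-optimal word distinguishes the two cases. With constants depending on $h$, we have $\eps^{-1/2}=O(2^{6n/h}nW)$ and $|\mathcal I|=2^{n/h}\poly(n,\log W)$. An algorithm as in (iii) would therefore solve Subset Sum in time
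\[
2^{\alpha(h)n}\,W^{1-2\delta}\,\poly(n,\log W),\qquad\text{where }\alpha(h)=\frac{o(h)+O(1)}h .
\]
For large $h$, this is $O(W^{1-\delta}2^{\delta'n})$, which contradicts SETH.
\end{proof}

\section{Discussion}

We showed that one geometrically fading state is enough to make optimal schedules carry out general space-bounded computation. The simple structure at $\lambda\in\{0,1\}$ extends to no fixed rational rate in between. Our instances are finely tuned, and their per-round gaps are exponentially small in the size of the simulated system. Given the approximation scheme, small gaps are to be expected. They still matter for regret, because over a long horizon they amount to an arbitrarily small power of $1/T$.

We see three directions for further work. First, our instances use a slowly growing number of arms, $K=O(\log^2T)$ in Theorem~\ref{thm:memory}. We do not know whether a constant number of arms is already hard. Second, Theorem~\ref{thm:memory} does not identify which power of $T$ in memory is needed for square-root regret. Third, our constructions rely on exact cancellations, and it would be useful for applications to know whether randomly perturbed instances admit short cycles and small-memory learners.

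\appendix

\section{Appendix for Section~\ref{sec:sim}}\label{app:clock}

Let $F(w)$ be the double sum in~\eqref{eq:rew}, so that $0\le\Rew(w)-F(w)\le1/\lambda$.

\begin{lemma}\label{lem:edit}
Let $\psi$ map each arm to a point of $[0,1]^2$ at $\ell_\infty$-distance at most $\eps$. Then one edit of $w$ changes $F(w)-F(\psi(w))$ by at most $8\eps$.
\end{lemma}

\begin{proof}
The difference is a sum over pairs $s<t$, with weights $\lambda\gamma^{t-s-1}$, of terms that are at most $2\eps$ in absolute value. The pairs that contain a given position have total weight at most $2$. This handles substitutions. An insertion creates pairs of total weight at most $2$. It also lowers the weights of the pairs that straddle it, by a total of at most $\sum_{j\ge1}j\lambda^2\gamma^{j-1}=1$. A deletion is the reverse of an insertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clock}(a)]
Let $\sigma=(\gamma^{-1}-\gamma)/2$ and $\tau=(\gamma^{-1}+\gamma)/2-1>0$. For every integer $j$,
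\begin{equation}\label{eq:convex}
\gamma^j\ge1-\sigma j+\tau|j| ,
\end{equation}
because equality holds at $j=-1,0,1$ and $j\mapsto\gamma^j$ is convex. Define the rational number
\[
\Sigma=\sum_{k\ge1}\Gamma^k(1+\sigma kL)=\frac\Gamma{1-\Gamma}+\frac{\sigma L\Gamma}{(1-\Gamma)^2}.
\]
As $L$ exceeds a large constant, we have $\Gamma\le1/2$ and $\Sigma\le\gamma^{L/2}$. Set
\[
U=\frac5\gamma,\qquad\rho=\frac1{2U},\qquad\beta=\frac1{2(U+\lambda\Sigma/\gamma)},\qquad J=\frac{\lambda\rho\beta}\gamma .
\]
Then $\beta\le\rho\le1/10$, $J=\Omega(1)$ and $(\rho-\beta)/2=J\Sigma$. The \emph{neutral} arm is $\mathsf n=(\frac12,\frac12)$, and the \emph{click-bait} arm is $\mathsf c=(\frac12+\rho,\frac12-\beta)$.

\xhdr{Step 1: click-baits space themselves evenly.} Take a word $w$ of length $N$ over $\{\mathsf n,\mathsf c\}$, with click-baits at positions $t_1<\dots<t_m=N$. Let $t_0=0$ and $D_1=\sum_{i=1}^m|t_i-t_{i-1}-L|$. Extend the positions by $t_{i+m}=t_i+N$. Expanding $F$ gives
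\[
F(w)=\frac N4+m\,\frac{\rho-\beta}2-J\sum_{i=1}^m\sum_{k\ge1}\gamma^{t_{i+k}-t_i}+O(1),
\]
since pairs that cross an end of the word have total weight $O(1)$. Apply~\eqref{eq:convex} with $j=t_{i+k}-t_i-kL$, keeping the term $\tau|j|$ only for $k=1$. Since $\sum_{i=1}^m(t_{i+k}-t_i)=kN$, the double sum is at least
\[
\sum_{k\ge1}\Gamma^k\big(m-\sigma k(N-mL)\big)+\Gamma\tau D_1=m\Sigma-\sigma N\sum_{k\ge1}k\Gamma^k+\Gamma\tau D_1,
\]
with equality when $D_1=0$. The terms in $m$ cancel. Writing $g_0=\frac14+J\sigma\sum_kk\Gamma^k$, we obtain
\begin{equation}\label{eq:spacing}
F(w)-g_0N\le-J\Gamma\tau D_1+O(1),\qquad\text{and}\qquad|F(w)-g_0N|=O(1)\ \text{ if }D_1=0 .
\end{equation}

\xhdr{Step 2: prices identify the position.} In the two-sided repetition of $\mathsf n^{L-1}\mathsf c$, the prices at position $1\le t<L$ are
\[
q_t=\tfrac12-\beta\alpha\gamma^t,\qquad p_t=\tfrac12+\rho\alpha\gamma^{L-t},\qquad\text{where }\alpha=\frac\lambda{\gamma(1-\Gamma)} .
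\]
They lie in $[0.4,0.5]$ and $[0.5,0.6]$, so $u_t=p_t/q_t\in[1,3/2]$. For $s\ne t$,
\[
p_tq_s-p_sq_t=\rho\beta\alpha(\gamma^s-\gamma^t)\gamma^{L-s-t}\left[U(1-\gamma^{s+t-L})+\frac\lambda\gamma\Big(\Sigma-\frac{\gamma^s+\gamma^t}{1-\Gamma}\Big)\right].
\]
If $s+t\ne L$, the first term in the bracket has absolute value at least $5\lambda/\gamma$, and the second at most $4\lambda/\gamma$. If $s+t=L$, the first term vanishes and $\gamma^s+\gamma^t\ge2\gamma^{L/2}$, so the bracket is at most $-\lambda\gamma^{L/2-1}$. In both cases, $|u_s-u_t|\ge2^{-O(L)}$.

\xhdr{Step 3: the centers.} Let $\nu=2^{-c_0L}$ for a large integer constant $c_0$, and set
\begin{equation}\label{eq:centers}
\eta=\nu^2,\qquad\bar a_t=\mathsf n+\nu\big(-u_t^2/2,\ u_t-1\big)
\end{equation}
for $t<L$, and $\bar a_L=\mathsf c$. Let $\psi$ send the arms of $\calA_L$ to $\mathsf c$ and all other arms to $\mathsf n$. It moves each arm by at most $2\nu$. By~\eqref{eq:spacing}, $g_0$ is the average reward of repeating $\mathsf n^{L-1}\mathsf c$, so $|\bar g-g_0|\le4\nu$.

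\xhdr{Step 4: repairing a word.} At the cost of one edit and an additive $O(1)$, assume that $w$ ends with an arm of $\calA_L$. Let $D_1$ be as in Step 1 for $\psi(w)$. Insert or delete $D_1$ arms outside $\calA_L$ to get a word $w_1$ in which the arms of $\calA_L$ occupy exactly the multiples of $L$. By~\eqref{eq:spacing} and Lemma~\ref{lem:edit},
\[
\Rew(w)-\bar g|w|\le\Rew(w_1)-\bar g|w_1|-(J\Gamma\tau-20\nu)D_1+O(1).
\]
For large $c_0$, we have $J\Gamma\tau-20\nu\ge\eta$.

Next, scan $w_1$. Whenever a position congruent to $t$ modulo $L$ holds an arm of $\calA_s$ with $s\ne t$, replace it by an arm of $\calA_t$. Here $s,t<L$, so the image under $\psi$ does not change. Outside the first and last $O(\log(1/\nu))$ positions, the current prices are therefore within $O(\nu)$ of $(q_t,p_t)$. The substitution raises the reward by at least
\begin{equation}\label{eq:swap}
\nu\Big(q_t\,\frac{u_s^2-u_t^2}2+p_t(u_t-u_s)\Big)-O(\nu^2)=\frac{\nu q_t}2(u_s-u_t)^2-O(\nu^2)\ge\eta ,
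\end{equation}
again for large $c_0$. Each substitution near an end changes the reward by $O(\nu)$, so these substitutions contribute $O(1)$ in total. The resulting word is punctual and satisfies the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clock}(b)]
Now let $\mathsf n=(\frac12,1)$. The word $\mathsf n^L$ has prices $q_t=1$ and $p_t=u_t:=(1-\gamma^{L-t})/2$, and these ratios are $2^{-O(L)}$ apart. Define $\eta$ and all $L$ centers by~\eqref{eq:centers}. Since $u_t\le1/2$, the centers lie in $[1/4,1-\eta]^2$. In any word of length $L$, the prices of round $t$ are within $O(\nu)$ of $(1,u_t)$. By~\eqref{eq:swap}, a word that is not punctual can be strictly improved.
\end{proof}

\section{Appendix for Section~\ref{sec:long}}\label{app:machine}

\begin{proof}[Proof of Lemma~\ref{lem:machine}]
The language is accepted by a one-tape nondeterministic machine that uses $O(n)$ cells and moves its head in every step. If it accepts, it can do so in fewer than $2^m$ steps, for some $m=O(n)$.

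\xhdr{Variables.} There are $k=O(n)$ \emph{data} variables. Each tape cell has one, which holds a symbol and a one-bit mark. The other $m$ are the bits of a counter. Every data variable has one additional value $\bot$. The \emph{initial} values spell the input tape, with all marks and counter bits equal to $0$.

A \emph{control} variable holds either a pair (machine state, head position) or one of the reset values $\mathsf e_1,\mathsf f_1,\dots,\mathsf e_k,\mathsf f_k$. We write $\mathsf e_{k+1}$ for the machine's initial pair. The size of the system is $O(n)$.

\xhdr{Rules.} A \emph{step rule} performs one transition of the machine at one head position, flips the mark of the scanned cell, and increments the counter as in the proof of Theorem~\ref{thm:cycles}, without wrapping around. Transitions that leave the tape are omitted. There are $O(n)$ positions and $m$ carry lengths, and hence $O(n^2)$ step rules.

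The $O(n)$ \emph{reset rules} are of three types:
\begin{itemize}
\item change the control from an accepting pair to $\mathsf e_1$;
\item change the control from $\mathsf e_j$ to $\mathsf f_j$, and data variable $j$ from any other value to $\bot$;
\item change the control from $\mathsf f_j$ to $\mathsf e_{j+1}$, and data variable $j$ from $\bot$ to its initial value.
\end{itemize}
Every rule changes each variable that it names, as required.

\xhdr{Correctness.} A shortest accepting computation followed by a reset is a closed walk through the initial configuration, so the graph has a cycle.

Conversely, take any cycle. Reading $\bot$ as $0$, every step rule increases the counter, so the cycle uses a reset rule. The reset values can only be entered at $\mathsf e_1$, must be traversed in order, and can only be left to $\mathsf e_{k+1}$. The cycle therefore contains a complete reset, after which it is in the initial configuration. From there it follows step rules until the next reset begins, which requires an accepting pair. These steps form an accepting computation on the input.
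\end{proof}

\end{document}
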